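# Rank Constraints under Nonlinear Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints have recently been extended to selection-biased data, under the assumption that a Gaussian population is selected on linear scores. We ask whether linearity is necessary, and find that the answer depends on the graph. For every measurable selection rule, the change in covariance generically has rank equal to the number of linear scores that the rule uses. Hence only rules based on linear scores obey the graphical criterion in all graphs. However, a second family, which includes admission by "at least $k$ of $n$ criteria", obeys the criterion whenever selection acts on exogenous variables, and it needs no Gaussianity. We then determine all rules that produce the inverse Tetrad structure, and all rules that leave rank one between two independent groups. Finally, we show that two-state rules from the second family are the only distribution-free source of the inverse Tetrad, and that a fourth-order moment identity recognizes them.

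## 1 Introduction

Latent variable causal discovery often relies on low ranks in covariance matrices. In linear Gaussian models these ranks are characterized by t-separation (Sullivant et al., 2010). Dai et al. (2025) brought this tool to selection-biased data. Their leading example is the *inverse Tetrad structure*: independent Gaussian variables, truncated on a weighted sum, satisfy the same Tetrad equations as measurements of one latent factor.

Their model selects samples through linear scores. They call this restriction necessary for rank constraints, but give no converse theorem. Many real rules are not linear. A patient enters a hospital if any one of several conditions is severe, and enters a study if enough symptoms are present. Which selection rules, then, leave low ranks?

We answer this question for arbitrary measurable rules, with no smoothness or parametric assumption. Table 1 summarizes the results. The classical selection formulas (Pearson, 1903; Aitken, 1934; Lawley, 1943) and the criterion of Dai et al. start from a linear rule and derive constraints. We start from the constraints and derive the rule. To our knowledge, these characterizations are new. Earlier work is reviewed in Appendix B.

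| Constraint | Populations | Exactly these rules |
|---|---|---|
| Criterion with $k$ selection nodes | All linear Gaussian models | Functions of $k$ linear scores |
| Rank one between two groups | Independent Gaussian groups | Sums of two products, or one score on one side |
| Inverse Tetrad | Independent Gaussian variables | Two-state tallies, or two forms of linear type |
| Inverse Tetrad | All independent variables | Two-state tallies |

*Table 1. The four characterizations, stated precisely in Corollary 1 and Theorems 3–5.*

In §2, we recall the criterion and study a nonlinear example. In §3, we give the necessity theorem, the tally rules, and the rank-one classifications. In §4, we show how to tell the families apart, also when selection acts on latent variables. We discuss limitations in §5. Proofs are in Appendix A.

**Notations.** $M_{A,B}$ is the submatrix with rows $A$ and columns $B$, and $e_a$ is a coordinate vector. A *root* is a node without parents. Gaussian populations are nondegenerate, and their means are free parameters. Equalities between selection rules hold almost everywhere.

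## 2 Motivation

We review the criterion in §2.1, and test it on a nonlinear rule in §2.2.

### 2.1 Preliminaries on Generalized Rank Constraints

Let $X=\Lambda X+E$ be a linear model on a DAG $\mathcal G$, with independent noise terms and covariance $\Sigma$. Selection acts on a subvector $V=(V_1,\dots,V_n)$, which may be latent.

**Definition 1** (Selection rule). A *selection rule* is a measurable function $w:\mathbb R^n\to[0,1]$ that is not almost everywhere zero. A sample is kept with probability $w(V)$, and $\Sigma^w$ is the covariance among kept samples. The *score dimension* $\dim(w)$ is the least $k$ such that $w(x)=F(\beta x)$ for some function $F$ and some $\beta\in\mathbb R^{k\times n}$.

A linear selection mechanism of Dai et al. with $k$ conditions has score dimension at most $k$.

A *trek* from $A$ to $B$ is a pair of directed paths with a common source, one ending in $A$ and one in $B$. The pair $(C,D)$ *t-separates* $(A,B)$ if, in every such trek, the first path meets $C$ or the second meets $D$. Add to $\mathcal G$ a set $Y$ of $k$ nodes, each with parent set $V$, and define

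$$\rho_k(A,B)=\min\{|C|+|D|:(C,D)\text{ t-separates }(A\cup Y,B\cup Y)\}-k .$$

This is the rank that the criterion of Dai et al. predicts. We use only the following case of their theorem.

**Proposition 1** (Pointwise Gaussian selection; Step 1 of Thm. 1 in Dai et al., 2025). *Let $X$ be Gaussian and $Y=\beta V+\epsilon$, with independent standard Gaussian $\epsilon\in\mathbb R^k$. Then $\operatorname{rank}\operatorname{Cov}(X\mid Y)_{A,B}\le\rho_k(A,B)$ for all parameters, with equality generically.*

This follows from Theorem 2.8 of Sullivant et al. (2010) by taking a Schur complement.

### 2.2 Low Ranks without a Linear Score: an Example

**Example 1.1** (Hospital admission, after Berkson, 1946). Let $V_1,\dots,V_n$ be independent, with any distributions of finite variance. Keep a sample if $V_a>t_a$ for at least one $a$. Let $\theta\in(0,1)$ be the rejection probability, and put $\lambda_a=\mathbb E V_a-\mathbb E[V_a\mid V_a\le t_a]$. The variables remain independent among rejected samples. Subtracting that subpopulation gives

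$$\Sigma^w_{ab}=-\frac{\theta}{(1-\theta)^2}\lambda_a\lambda_b\qquad(a\ne b).$$

Hence the Tetrad equations

$$\Sigma^w_{ab}\Sigma^w_{cd}=\Sigma^w_{ac}\Sigma^w_{bd}\qquad(a,b,c,d\text{ distinct})\tag{1}$$

all hold, although $\dim(w)=n$ and the population need not be Gaussian.

**Example 1.2** (The same rule in another graph). Take $n=4$, all $t_a=0$, and standard Gaussian $V_a$. Give each $V_a$ two private Gaussian parents, $A_a\to V_a\leftarrow B_a$. Up to invertible diagonal factors, $\Sigma^w_{A,B}$ equals $\Sigma^w_{V,V}-I$. This is a nonzero multiple of $\mathbf 1\mathbf 1^\top-\frac{15}{16}I$, so its rank is $4$. The criterion with one selection node predicts $1$.

Is there a nonlinear rule that survives in every graph? How far does Example 1.1 extend, and are there other rules like it? We take these questions in order.

## 3 Selection Rules That Leave Low Ranks

In §3.1, we show that linear scores are necessary if the graph is arbitrary. In §3.2, we introduce tally rules. In §3.3, we give the complete lists for rank one.

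### 3.1 Necessity of Linear Scores

**Theorem 1** (The rank of the bias counts the scores). *Let $w$ be any selection rule and $V\sim\mathcal N(\mu,\Sigma)$, with any fixed $\Sigma\succ0$. Then*

$$\operatorname{rank}(\Sigma^w-\Sigma)\le\dim(w),$$

*with equality for almost every $\mu$.*

The inequality is the Pearson–Aitken–Lawley formula. The equality is its converse: at a generic mean, no rule can hide any of its scores from the covariance matrix.

**Corollary 1** (Rules that obey the criterion in all graphs). *For a rule $w$ and an integer $k\ge1$, the following are equivalent.*

1. *In every linear Gaussian model containing $V$, $\operatorname{rank}\Sigma^w_{A,B}\le\rho_k(A,B)$ for all $A,B$.*
2. *In the graph $A_a\to V_a\leftarrow B_a$ ($a=1,\dots,n$), for some nonzero coefficients and variances, $\operatorname{rank}\Sigma^w_{A,B}\le k$ for a set of means of positive measure.*
3. *$\dim(w)\le k$.*

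### 3.2 Tally Rules

The rule in Example 1.1 can be evaluated by reading the variables in any order while remembering one bit. The next definition generalizes this property.

**Definition 2** (Tally rule). A rule is a *tally with $r$ states* if

$$w(x)=\ell\big(\varphi_1(x_1)\cdots\varphi_n(x_n)\big),$$

where the $\varphi_a$ are bounded measurable maps into an $r$-dimensional commutative, associative real algebra $\mathbb A$ with unit, and $\ell:\mathbb A\to\mathbb R$ is linear.

**Example 2** (Common rules are tallies). Let $\varphi_a=z$ if $x_a$ meets its criterion, and $\varphi_a=1$ otherwise.

- "At least $k$ criteria" has $k+1$ states, with $\mathbb A=\mathbb R[z]/(z^{k+1}-z^k)$.
- "At most $k$" and "exactly $k$" have $k+1$ states, with $\mathbb A=\mathbb R[z]/(z^{k+1})$.
- Parity has two states, with $\mathbb A=\mathbb R[z]/(z^2-1)$.

If a criterion is met with probability $p_a(x_a)$, use $\varphi_a=1-p_a+p_az$. This covers noisy-OR selection. Any sum of $r$ products of bounded univariate functions is also a tally, with $\mathbb A=\mathbb R^r$.

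The two-dimensional algebras are $\mathbb R^2$, $\mathbb C$ and $\mathbb R[z]/(z^2)$. So the two-state tallies are the rules

$$\prod_a f_a+\prod_a g_a,\qquad \operatorname{Re}\prod_a(f_a+\mathrm i g_a),\qquad \sum_a g_a\prod_{b\ne a}f_b,$$

where $f_a,g_a$ are bounded real functions of $x_a$, of either sign.

**Theorem 2** (Graphical criterion for tallies). *Let $X$ follow a linear model whose noise terms are independent, with arbitrary distributions of finite variance. Suppose $V$ consists of roots, $w$ is a tally with $k+1$ states, and $\mathbb E\,w(V)>0$. Then*

$$\operatorname{rank}\Sigma^w_{A,B}\le\rho_k(A,B)\quad\text{for all }A,B .$$

*In each such graph, the bound is attained by some tally with $k+1$ states and some parameters.*

### 3.3 All Rules of Rank One

Call $w$ *reduced* if it has no factorization $f(x_a)g(x_{-a})$. Such a factor leaves $V_a$ independent of the other variables in the inverse Tetrad structure, so $V_a$ can be dropped from (1). It therefore suffices to classify reduced rules.

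**Theorem 3** (All sources of the inverse Tetrad). *Let $w$ be reduced and $n\ge4$. Then (1) holds for all independent Gaussian $V_1,\dots,V_n$ if and only if, after relabeling the variables, one of the following holds:*

- **(T)** *$w$ is a two-state tally;*
- **(L)** $w=F\big(x_1,\sum_{a\ge2}\beta_ax_a\big)\exp\big(\sum_{a\ge2}Q_a(x_a)\big)$;
- **(H)** $w=F(x_1,x_2)\exp\big(x_2\sum_{a\ge3}\beta_ax_a+\sum_{a\ge3}Q_a(x_a)\big)$.

*Here $F$ is measurable and each $Q_a$ is a polynomial of degree at most two. For every other reduced rule, (1) fails for almost all means and variances.*

Form (L) is linear selection with two extra freedoms. One variable may moderate the rule arbitrarily, and each variable may carry its own Gaussian weight. In form (H), selection makes $V_2$ a hub that acts like a common cause of the others.

**Example 3** (The variances matter). Keep a sample if $\|V\|<1$. With equal variances, the retention probability is a radial function of $\mu$. Then $\Sigma^w=cI+c'\mu\mu^\top$, and (1) holds for every mean. But this rule has bounded support, which excludes (L) and (H). Its slices in $x_1$ span an infinite-dimensional space, which excludes (T). So (1) fails generically once the variances are free.

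A similar classification holds when the variables form two groups, each with arbitrary internal causal structure.

**Theorem 4** (All rank-one bottlenecks between two groups). *Split $V$ into nonempty groups $A$ and $B$. Then $\operatorname{rank}\Sigma^w_{A,B}\le1$ for all Gaussian populations in which $A$ and $B$ are independent if and only if, possibly after exchanging the groups,*

$$w=f_1(x_A)g_1(x_B)+f_2(x_A)g_2(x_B)\qquad\text{or}\qquad w=F(\beta^\top x_A,\,x_B)\,e^{Q(x_A)} .$$

*Here $f_j,g_j$ are bounded real functions, $\beta$ is a vector, and $Q$ is a polynomial of degree at most two.*

## 4 Distinguishing Tallies from Linear Selection

The Tetrad equations do not separate the forms in Theorem 3, but fourth moments single out the tallies. Write $m_{ab},m_{abc},m_{abcd}$ for mixed central moments after selection, and consider

$$m_{ab}\,m_{abcd}=m_{abc}\,m_{abd}+m_{ab}^2\,m_{cd}\qquad(a,b,c,d\text{ distinct}).\tag{2}$$

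This is a mixed-moment form of the relation between the skewness and kurtosis of a two-point distribution (Pearson, 1916).

**Theorem 5** (Distribution-free rules). *For a reduced rule $w$ with $n\ge4$, the following are equivalent.*

1. *Equation (1) holds for all independent $V_a$ with finite variances and $\mathbb E\,w(V)>0$.*
2. *Equations (1) and (2) hold for all independent Gaussian $V_a$.*
3. *$w$ is a two-state tally.*

Thus Gaussianity can be dropped from the inverse Tetrad only for tallies. For every other rule in Theorem 3, some instance of (2) fails generically.

The test also works when selection acts on latent variables, as in the one-factor model. Suppose each $V_a$ has a pure measurement $\alpha_aV_a+E_a$ with $\alpha_a\ne0$. Selection leaves the errors independent of $V$ and of each other. Mixed central moments over distinct indices are therefore multiplied by the corresponding loadings. Since (1) and (2) are homogeneous in each index, they hold for the measurements exactly when they hold for the latent variables.

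## 5 Conclusion and Limitations

Linear scores are necessary for the rank criterion to hold in all graphs. On exogenous variables, tallies obey it too, and in the two rank-one settings we have listed every possibility. Theorems 1 and 2 cover all ranks, but we do not have higher-rank versions of Theorems 3–5. Our necessity results use free population means. They concern population moments, and we have not studied finite-sample tests.

## A Proofs of Main Results

### A.1 Proof of Theorem 1 and Corollary 1

Let $P(\mu)=\mathbb E\,w(V)$, $g=\nabla\log P$ and $H=\nabla^2\log P$. The function $P$ is a Gaussian convolution of a bounded function. So it extends to an entire function, and its derivatives are bounded on $\mathbb R^n$. Differentiating under the integral, and regressing $X$ on $V$, gives

$$\Sigma^w=\Sigma+\Sigma_{X,V}\,H\,\Sigma_{V,X}.\tag{A.1}$$

If $w=F(\beta x)$, then $P$ depends only on $\beta\mu$, so $H=\beta^\top M\beta$ with $M$ symmetric. This gives the inequality in Theorem 1.

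Let $r$ be the maximal rank of $H$. By analyticity it is attained on an open set $U$ of full measure. We show that $\dim(w)\le r$.

**Step 1: $P$ is constant along kernel lines.** By the constant rank theorem, $g$ maps a neighborhood of any point of $U$ onto an $r$-dimensional manifold. Since $H$ is symmetric, $\ker H(\mu)$ is the normal space of this manifold at $g(\mu)$. It is also the tangent space of the fiber of $g$. Each local fiber thus has constant tangent space, and is open in an affine subspace. By analyticity,

$$g(\mu+t\xi)=g(\mu)\qquad(\mu\in U,\ \xi\in\ker H(\mu),\ t\in\mathbb R).\tag{A.2}$$

So $\log P(\mu+t\xi)$ is affine in $t$. It is at most $0$, hence constant. It follows that

$$H(\mu+t\xi)=\nabla^2P(\mu+t\xi)/P(\mu)-g(\mu)g(\mu)^\top .$$

The right side is entire in $t$ and bounded for real $t$.

**Step 2: The kernel is constant.** Let $\xi(\mu)$ be a smooth local section of $\ker H$, with Jacobian $J$. Differentiating (A.2) in $\mu$ gives

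$$H(\mu+t\xi)(I+tJ)=H(\mu).$$

So the function in Step 1 is also rational in $t$. An entire rational function is a polynomial, and a polynomial bounded on $\mathbb R$ is constant. Hence $H(\mu)J=0$. Every derivative of every section of $\ker H$ thus lies in $\ker H$, so locally $\ker H$ is a fixed subspace of dimension $n-r$.

By Step 1 and analyticity, $P$ is invariant under translation along this subspace. Gaussian convolution is injective, so $w$ is invariant too. Thus $\dim(w)\le r$, which proves Theorem 1.

**Step 3: The corollary.** In the graph of statement 2, $(Y,Y)$ t-separates $(A\cup Y,B\cup Y)$. So $\rho_k(A,B)\le k$, and 1 implies 2. In that graph, (A.1) shows that $\Sigma^w_{A,B}$ is $H$ times invertible diagonal matrices on both sides. So 2 implies 3 by Theorem 1.

Assume 3, so that $H=\beta^\top M\beta$ with $\beta\in\mathbb R^{k\times n}$. For $N\succ0$, conditioning on $Y=N^{1/2}\beta V+\epsilon$ gives (A.1) with $M$ replaced by $-(N^{-1}+\beta\Sigma_{V,V}\beta^\top)^{-1}$. These matrices fill an open set of symmetric matrices. By Proposition 1, the $(\rho_k+1)$-minors of the $(A,B)$ block vanish on this set. They are polynomials in $M$, so they vanish for all symmetric $M$. ∎

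### A.2 Proof of Theorem 2

**Step 1: The covariance of $V$.** Put $\zeta_a=\mathbb E\varphi_a(V_a)$ and $\zeta_a'=\mathbb E[V_a\varphi_a(V_a)]$. By independence, for every index set $S$ the selected moment is

$$\mathbb E^w\prod_{a\in S}V_a=\ell\Big(\prod_{a\in S}\zeta_a'\prod_{a\notin S}\zeta_a\Big)\Big/\ell\Big(\prod_a\zeta_a\Big).\tag{A.3}$$

Suppose all $\zeta_a$ are invertible. Put $\eta_a=\zeta_a'\zeta_a^{-1}$ and $\tilde\ell(\eta)=\ell(\eta\prod\zeta_a)/\ell(\prod\zeta_a)$. Then (A.3) equals $\tilde\ell(\prod_{a\in S}\eta_a)$, and for $a\neq b$,

$$\Sigma^w_{ab}=\tilde\ell(\eta_a\eta_b)-\tilde\ell(\eta_a)\tilde\ell(\eta_b).$$

This symmetric bilinear form on $\mathbb A$ has the unit in its kernel, so its rank is at most $k$. Hence $W=\Sigma^w_{V,V}$ is a diagonal matrix plus a symmetric matrix of rank at most $k$. Invertible elements are dense in $\mathbb A$, so by (A.3), $W$ is in general a limit of such matrices.

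**Step 2: Transfer to the graph.** Since $V$ consists of roots, selection does not affect the other noise terms. With their variances and $\Lambda$ fixed, each $(\rho_k+1)$-minor of $\Sigma^w_{A,B}$ is a polynomial $\Theta(W)$.

By Proposition 1, $\Theta$ vanishes at $(\Delta^{-1}+\beta^\top\beta)^{-1}$ for every positive diagonal $\Delta$ and every $\beta\in\mathbb R^{k\times n}$. By the Woodbury identity, these are exactly the positive definite matrices $\Delta-\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{n\times k}$. So $\Theta(\Delta-\Gamma\Gamma^\top)$ is the zero polynomial in $(\Delta,\Gamma)$. Every real symmetric matrix of rank at most $k$ equals $-\Gamma\Gamma^\top$ for a complex $\Gamma$. By continuity, $\Theta(W)=0$.

**Step 3: Attainment.** Take Gaussian $V$ and $w=\sum_{j=0}^k c_j\prod_a e^{-(x_a-t_{ja})^2}$, with small $c_j>0$. The selected law is a mixture of $k+1$ Gaussians with a common diagonal covariance and arbitrary means and weights. This gives $W=\Delta+\Gamma\Gamma^\top$ for an open set of $(\Delta,\Gamma)$. If all $\rho_k$-minors vanished on these models, replacing $\Gamma$ by $\mathrm i\Gamma$ would contradict the generic equality in Proposition 1. ∎

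### A.3 Tools for the Classifications

Partition $V$ into independent blocks: singletons for Theorem 3, and $A,B$ for Theorem 4. For $h\in\mathbb R^n$ and a negative definite, block-diagonal $q$, put

$$Z(h,q)=\int w(x)\,e^{h^\top x+x^\top qx}\,dx,\qquad u=\log Z .$$

The pairs $(h,q)$ parametrize the Gaussian populations under study. Subscripts on $Z$ and $u$ denote derivatives in $h$. The derivatives of $u$ are the selected cumulants, and $W=(u_{ab})$ is the selected covariance.

These functions are analytic on a connected domain. An identity among them therefore holds everywhere or almost nowhere, and a product vanishes identically only if a factor does. We work on a small box of parameters and shrink it when needed.

For a vector $v$ supported in one block, let $\partial_v$ be the derivative in $h$ along $v$, and $\partial_{[v]}$ the derivative in $q$ along $vv^\top$. Then $Z$ solves the heat equation:

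$$\partial_{[v]}Z=\partial_v^2Z,\qquad\text{that is,}\qquad \partial_{[v]}u=\partial_v^2u+(\partial_vu)^2.\tag{A.4}$$

Put $\mathcal D_v=\partial_{[v]}-\partial_v^2-2(\partial_vu)\partial_v$. Differentiating (A.4) twice, and using the product rule, gives

$$\mathcal D_vW=2Wvv^\top W,\qquad \mathcal D_v(fg)=f\,\mathcal D_vg+g\,\mathcal D_vf-2\,\partial_vf\,\partial_vg.\tag{A.5}$$

**Lemma 1.** *Let $T$ be a $2\times2$ minor. If $T(W+tWvv^\top W)=0$ for all $t$ throughout the box, then $T(\partial_vW)=0$.*

*Proof.* By (A.5), $0=\mathcal D_vT(W)=2\,dT_W(Wvv^\top W)-2T(\partial_vW)$. The first term on the right vanishes by hypothesis. ∎

**Lemma 2.** *Let $p$ be a selected density, with mean $\bar x$ and covariance $W$.*

*(a) If $p=F(\beta x)\exp(-\frac12x^\top Kx+l^\top x)$ with $K$ symmetric, then $W^{-1}=K+\beta^\top M\beta$ for some symmetric $M$.*

*(b) If, at the value of $q$ belonging to $p$, the vector $\eta=W\xi$ is constant on an open set of $h$, then $\partial_\eta p=-\xi^\top(x-\bar x)\,p$ as distributions in $x$.*

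*Proof.* (a) For $\xi\in\ker\beta$, the derivative of $p$ along $\xi$ is $-\xi^\top(Kx-l)p$. Since $p$ has Gaussian tails, we may integrate this against $x-\bar x$. This gives $\xi=WK\xi$. So the symmetric matrix $W^{-1}-K$ vanishes on $\ker\beta$.

(b) By analyticity, $W\xi=\eta$ for all $h$. So $\hat p(z)=\int p\,e^{z^\top x}dx$ satisfies $\xi^\top\nabla\hat p=(\xi^\top\bar x+\eta^\top z)\hat p$ on $\mathbb C^n$. Take $z$ imaginary and invert the Fourier transform. ∎

**Lemma 3.** *Fix $q$. Suppose $Z=\ell(\prod_j\zeta_j)$ on a box of $h$, where $\zeta_j$ depends only on block $j$ and takes values in a two-dimensional algebra. Suppose also that each block has a nonzero selected covariance with another block. Then $w=\ell(\prod_j\varphi_j)$, where $\varphi_j$ is a bounded function of block $j$.*

*Proof.* Freeze $h$ outside block $j$. The resulting slices of $Z$ lie in the span of the two coordinates of $\zeta_j$. They are not all proportional, since otherwise the cross-covariances of block $j$ would vanish. So both coordinates are linear combinations of slices.

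Each slice is the transform of a bounded function of block $j$, obtained by integrating out the other variables. Hence $\zeta_j$ is the transform of a bounded $\varphi_j$. Uniqueness of the Laplace transform finishes the proof. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** Form (T) satisfies (1) by Step 1 of §A.2.

For the other forms, split the indices into $A$ and $B$, with $1\in A$. By block inversion, $W_{A,B}$ and $(W^{-1})_{A,B}$ have the same rank. Now apply Lemma 2(a). In form (L), every row of $(W^{-1})_{A,B}$ is a multiple of $(\beta_b)_{b\in B}$. In form (H), every nonzero off-diagonal entry of $W^{-1}$ lies in row or column $2$. In both cases the rank is at most one for every split, which gives (1).

For necessity, we first restrict how the loadings can depend on $h$ (Steps 1–3), and then recover $w$ (Steps 4–5). Write $\mathcal D_i$ for $\mathcal D_{e_i}$ and $q_i$ for $q_{ii}$.

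**Step 1: Loadings.** If $u_{ab}\equiv0$, then (A.5) gives $u_{ia}u_{ib}\equiv0$ for every $i$. So "$u_{ab}\not\equiv0$" is an equivalence relation on indices. A singleton class would make $Z$, and hence $w$, factorize, but $w$ is reduced. Two classes of size at least two would violate (1). So there is one class, and we work on a box where no $u_{ab}$ vanishes.

By (1), $u_{1a}u_{1b}/u_{ab}$ is the same for all distinct $a,b\ge2$. Write it as $\varepsilon\lambda_1^2$ with $\varepsilon=\pm1$, and put $\lambda_a=\varepsilon u_{1a}/\lambda_1$ for $a\ge2$. The $\lambda_a$ are analytic and nonzero, and

$$u_{ab}=\varepsilon\lambda_a\lambda_b\qquad(a\ne b).$$

**Step 2: Each $h_i$ moves at most one loading relative to the others.** Take distinct $a,b,c,d$, and consider the block with rows $\{a,d\}$ and columns $\{b,c\}$. Any index $i$ lies outside at least one of these pairs, and on that pair $We_i$ is proportional to $\lambda$. So this block of $W+tWe_ie_i^\top W$ has rank at most one, and Lemma 1 applies.

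Put $\gamma_{ia}=\partial_i\log|\lambda_a|$, so that $\partial_iu_{ab}=u_{ab}(\gamma_{ia}+\gamma_{ib})$. Lemma 1 gives

$$0=(\gamma_{ia}+\gamma_{ib})(\gamma_{ic}+\gamma_{id})-(\gamma_{ia}+\gamma_{ic})(\gamma_{ib}+\gamma_{id})=(\gamma_{ia}-\gamma_{id})(\gamma_{ic}-\gamma_{ib}).$$

Thus the list of functions $\gamma_{i1},\dots,\gamma_{in}$ has no two disjoint unequal pairs. Since $n\ge4$, all but at most one of them coincide:

$$\gamma_{ia}=\gamma_i+\delta_i\,\mathbf 1\{a=\pi(i)\}.$$

If $\delta_i\equiv0$, we set $\pi(i)=i$.

**Step 3: The map $\pi$ is the identity or is constant.** For distinct $i,j,b$, the equation $\partial_iu_{jb}=\partial_ju_{ib}$ reads $(\gamma_{ij}+\gamma_{ib})/\lambda_i=(\gamma_{ji}+\gamma_{jb})/\lambda_j$. Hence

$$\frac{\delta_i}{\lambda_i}\mathbf 1\{b=\pi(i)\}-\frac{\delta_j}{\lambda_j}\mathbf 1\{b=\pi(j)\}$$

is the same for all $b\notin\{i,j\}$. This has the following consequence.

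> $(\ast)$ If $\pi(i)\ne i$ and $j\notin\{i,\pi(i)\}$, then $\pi(j)\notin\{i,j\}$. Moreover, either $\pi(j)=\pi(i)$, or $n=4$ and $\delta_i/\lambda_i=-\delta_j/\lambda_j$.

Suppose $\pi$ is not the identity, say $\pi(1)=2$. Assume that $\pi(j)\ne2$ for some $j\ge3$. By $(\ast)$, $n=4$, and after relabeling, $\pi(3)=4$ and $\lambda_1/\lambda_3=-\delta_1/\delta_3$. Applying $(\ast)$ to $(i,j)=(3,2)$ gives $\pi(2)\in\{1,4\}$. If $\pi(2)=4$, then $(\ast)$ for $(2,1)$ contradicts $\pi(1)=2$. So $\pi(2)=1$.

The ratios $\lambda_2/\lambda_3$ and $\lambda_4/\lambda_3$ are then free of $h_2$. So are $\delta_1=\partial_1\log|\lambda_2/\lambda_3|$ and $\delta_3=\partial_3\log|\lambda_4/\lambda_3|$, and hence so is $\lambda_1/\lambda_3$. This contradicts $\pi(2)=1$.

Therefore $\pi(j)=2$ for all $j\ne2$. If $\pi(2)\neq2$, then $(\ast)$ with $i=2$ would contradict this. So $\pi$ is constant.

**Step 4: The identity case.** Let $\pi$ be the identity. For $c\ne a$, choose $b\notin\{a,c\}$. Then $\lambda_a/\lambda_b$ is free of $h_c$, and so is $\delta_a=\partial_a\log|\lambda_a/\lambda_b|$. Thus $\delta_a$ depends only on $(h_a,q)$.

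Choose analytic $y_a(h_a,q)$ with $y_a''=\delta_ay_a'$ and $y_a'\ne0$, where primes are derivatives in the first argument. The functions $\lambda_a/y_a'$ all have the same logarithmic gradient in $h$. After multiplying each $y_a$ by a function of $q$, they coincide. So $u_{ab}=G\,y_a'y_b'$ for all $a\ne b$, with one function $G$.

In the coordinates $y$, every mixed second derivative of $u$ equals $G$. By symmetry of third derivatives, all first derivatives of $G$ in $y$ agree. So $G$ depends only on $s=\sum_ay_a$ and $q$, and

$$u=f(s,q)+\sum_a\psi_a(h_a,q),\qquad f''=G\ne0.\tag{A.6}$$

If all $\delta_a\equiv0$, then all ratios of loadings are free of $h$, and we go to Step 5. Otherwise, say $\delta_1\not\equiv0$. With dots for $\partial/\partial q_1$, equation (A.4) reads

$$\dot f+f'\sum_a\dot y_a+\sum_a\dot\psi_a=(f''+f'^2)\,y_1'^2+f'\,(y_1''+2y_1'\psi_1')+\psi_1''+\psi_1'^2 .$$

Apply $\partial/\partial y_1-\partial/\partial y_2$, which kills functions of $(s,q)$. We obtain

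$$2y_1''\,(f''+f'^2)=\alpha_1f'+\alpha_0,$$

where $\alpha_0,\alpha_1$ depend only on $(h_1,h_2,q)$. Fix these arguments so that $y_1''\ne0$, and vary $h_3$. On an interval of $s$, the function $\Psi=e^f$ then satisfies

$$\Psi''=\omega_1\Psi'+\omega_0\Psi\tag{A.7}$$

with constant $\omega_0,\omega_1$. Every solution has the form $\Psi(s)=\ell(e^{\tau s})$, for a linear functional $\ell$ on $\mathbb R[\tau]/(\tau^2-\omega_1\tau-\omega_0)$. So locally $Z=\ell(\prod_ae^{\psi_a+\tau y_a})$. Lemma 3 gives form (T).

**Step 5: The remaining cases.** If $\pi$ is constant, relabel so that its value is $1$. Then, as in the case deferred from Step 4, $\lambda_a=c_a(q)\lambda_2$ for $a\ge2$. Put $d_a=u_{aa}-\varepsilon\lambda_a^2$. For distinct $a,b\ge2$, apply $\mathcal D_a$ to $u_{1a}=(c_a/c_b)u_{1b}$. By (A.5),

$$2u_{1a}u_{aa}=2u_{1a}\,\varepsilon\lambda_a^2+u_{1a}\,\partial_{q_a}\log|c_a/c_b| .$$

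So $d_a=\frac12\partial_{q_a}\log|c_a/c_b|$ is free of $h$. Since $W=\operatorname{diag}(d)+\varepsilon\lambda\lambda^\top$, the vector

$$W(e_a/c_a-e_b/c_b)=d_ae_a/c_a-d_be_b/c_b$$

is also free of $h$. Fix a parameter point, with selected density $p$. By Lemma 2(b), the distribution

$$c_a^{-1}\big(d_a\,\partial_{x_a}+x_a-\bar x_a\big)\,p$$

is the same for all $a\ge2$. If two of these $d_a$ vanished, $p$ would be supported on a hyperplane. Two cases remain.

- If none vanishes, then $p\exp\big(\sum_{a\ge2}(x_a-\bar x_a)^2/(2d_a)\big)$ is invariant along every $d_ae_a/c_a-d_be_b/c_b$. It is thus a function of $x_1$ and $\sum_{a\ge2}c_ax_a/d_a$. So $p$ has form (L).
- If exactly one vanishes, say $d_2$, then $d_a\partial_{x_a}p=\big(\frac{c_a}{c_2}(x_2-\bar x_2)-x_a+\bar x_a\big)p$ for $a\ge3$. Integrating shows that $p$ has form (H).

Dividing $p$ by the population density changes only $F$ and the $Q_a$, so $w$ has the same form. The last sentence of the theorem follows from analyticity. ∎

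### A.5 Proof of Theorem 4

**Sufficiency.** For a sum of two products, the matrix of selected cross-moments between $(1,A)$ and $(1,B)$ has rank at most two. Its Schur complement $W_{A,B}$ has rank at most one. For the second form, Lemma 2(a) shows that $(W^{-1})_{A,B}$ has rank at most one, and hence so does $W_{A,B}$.

For necessity, if $W_{A,B}\equiv0$ then $w$ is a product. Otherwise write $W_{A,B}=\lambda\nu^\top$ locally, with nonvanishing analytic vectors. Let $[\lambda]$ and $[\nu]$ denote the lines they span.

**Step 1: Up to exchanging the groups, $[\lambda]$ is free of $h_B$.** For $v\in\mathbb R^B$, the vector $(Wv)_A$ is a multiple of $\lambda$. By Lemma 1, the matrix $(\partial_v\lambda)\nu^\top+\lambda(\partial_v\nu)^\top$ has rank at most one. Hence $\lambda\wedge\partial_v\lambda\equiv0$ or $\nu\wedge\partial_v\nu\equiv0$. Each alternative defines a subspace of vectors $v$, and the two subspaces cover $\mathbb R^B$. So one of them is all of $\mathbb R^B$, and $[\lambda]$ or $[\nu]$ is free of $h_B$.

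Suppose it is $[\nu]$, and normalize one entry of $\nu$ to $1$. If $\nu$ is also free of $h_A$, exchange the groups. Otherwise, symmetry of third derivatives gives $\lambda_a\partial_{a'}\nu_b=\lambda_{a'}\partial_a\nu_b$. So $\lambda$ is parallel to some nonzero gradient $\nabla_{h_A}\nu_b$, which is free of $h_B$.

**Step 2: A linear system for $Z$.** Relabel and normalize so that $1\in A$ and $\lambda_1=1$. Let $\mathcal O$ be the ring of analytic functions of $(h_A,q)$ on the box. Then $\lambda_a$ and $S_a=u_a-\lambda_au_1$ lie in $\mathcal O$, and

$$Z_a=\lambda_aZ_1+S_aZ\qquad(a\in A).\tag{A.8}$$

For $v\in\mathbb R^A$, the operator $\mathcal H=\partial_{[v]}-\partial_v^2$ kills $Z$ and its derivatives. Applying it to (A.8) gives

$$2(\partial_v\lambda_a)\,\partial_vZ_1=(\mathcal H\lambda_a)Z_1+(\mathcal HS_a)Z-2(\partial_vS_a)\,\partial_vZ.\tag{A.9}$$

Put $\mathcal M=\mathcal OZ+\mathcal OZ_1$. By (A.8), the right side of (A.9) lies in $\mathcal M$, and so does $\partial_vZ_1-(v^\top\lambda)Z_{11}$.

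**Step 3: If $\lambda$ depends on $h_A$.** Choose $a$, $v$ and a smaller box on which $\partial_v\lambda_a\ne0$ and $v^\top\lambda\ne0$. Then (A.9) gives $Z_{11}\in\mathcal M$, so $\mathcal M$ is closed under derivatives in $h_A$. Along segments from a fixed point $h_A^0$, the pair $(Z,Z_1)$ thus solves a linear differential system whose coefficients are free of $h_B$. At fixed $q$, it follows that

$$Z(h_A,h_B)=\phi_1(h_A)\,Z(h_A^0,h_B)+\phi_2(h_A)\,Z_1(h_A^0,h_B).$$

Lemma 3, with the algebra $\mathbb R^2$, gives the first form.

**Step 4: If $\lambda$ is free of $h$.** The left side of (A.9) is now zero. Since $Z_1/Z=u_1$ depends on $h_B$, the functions $Z$ and $Z_1$ are linearly independent over $\mathcal O$. The coefficient of $Z_1$ gives

$$2(v^\top\lambda)\,\partial_vS_a=\partial_{[v]}\lambda_a .$$

Vectors $v$ with $v^\top\lambda\ne0$ span $\mathbb R^A$. So $\nabla S_a=W(e_a-\lambda_ae_1)$ is free of $h$, and it lies in $\mathbb R^A$.

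Lemma 2(b) therefore applies to every $\xi\in\mathbb R^A$ orthogonal to $\lambda$, with $\eta=W_{A,A}\xi$. The density of $\mathcal N(\bar x_A,W_{A,A})$ satisfies the same differential equations as $p$. So the ratio of $p$ to this density is invariant along the hyperplane $W_{A,A}\lambda^\perp$ of $\mathbb R^A$. Dividing by the population density gives the second form. ∎

### A.6 Proof of Theorem 5

**3 implies 1 and 2.** Equation (1) follows from Step 1 of §A.2. Equation (2) is a polynomial identity in the moments (A.3), so we may assume that the $\zeta_a$ are invertible. Let $\tau$ span $\ker\tilde\ell$, and write $\tau^2=\omega_1\tau+\omega_0$. Centering $V_a$ replaces $\eta_a$ by $\eta_a-\tilde\ell(\eta_a)=\lambda_a\tau$ for some real $\lambda_a$. The mixed central moments of orders $2,3,4$ are thus products of the $\lambda_a$ times

$$\tilde\ell(\tau^2)=\omega_0,\qquad\tilde\ell(\tau^3)=\omega_1\omega_0,\qquad\tilde\ell(\tau^4)=\omega_1^2\omega_0+\omega_0^2 .$$

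These satisfy (2).

**2 implies 3.** Use the notation of §A.4. By (1), $m_{abcd}=u_{abcd}+3u_{ab}u_{cd}$, so (2) becomes

$$u_{abc}u_{abd}/u_{ab}=u_{abcd}+2u_{ab}u_{cd}.\tag{A.10}$$

Here $u_{abc}\not\equiv0$, since otherwise (A.10) would give $u_{ab}u_{cd}=0$. The right side is symmetric in the four indices. Exchanging $a$ and $c$ gives $u_{abd}/u_{ab}=u_{cbd}/u_{cb}$, that is, $\gamma_{da}=\gamma_{dc}$. So $\pi$ is the identity and (A.6) holds.

Equation (A.10) now reads $(f'''/f'')'=-2f''$. Integrating gives $f'''=(\omega_1-2f')f''$, and then $f''+f'^2=\omega_1f'+\omega_0$. This is (A.7), so $w$ is a two-state tally.

**1 implies 2.** Let $w_R=w\cdot\mathbf 1_{[-R,R]^n}$, with $R$ large. Selecting independent Gaussians by $w_R$ is the same as selecting independent truncated Gaussians by $w$. So $w_R$ satisfies (1) for all independent Gaussian populations.

By Step 1 of §A.4, there is a parameter point at which all covariances under $w$ are nonzero. By dominated convergence the same holds under $w_R$ for large $R$, so $w_R$ is reduced. A rule of form (L) or (H) is nonzero on a set of infinite measure, because it has positive measure and is invariant along a line. Theorem 3 therefore makes $w_R$ a two-state tally, and so $w_R$ satisfies (2). Letting $R\to\infty$ gives (2) for $w$. ∎

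## B Related Work

**Rank constraints and selection.** The closest work is Dai et al. (2025), from which we take the inverse Tetrad and the quantity $\rho_k$. Formula (A.1), the inequality in Theorem 1 and Lemma 2(a) are versions of the Pearson–Aitken–Lawley formulas. Spirtes (2013) gives sufficient conditions for rank constraints in partly nonlinear models without selection. Recent work uses derivatives of the log-density to handle nonlinear latent models (Li et al., 2026) and hard selection (Qiu et al., 2026). We keep the covariance matrix as the statistic and ask which rules it tolerates.

**Recovering scores from moments.** When $w$ is the indicator of a convex set, the variance drops in every relevant direction, which underlies the algorithm of Vempala (2010). Cornacchia et al. (2025) show that a random mean shift makes a single-index model visible in first moments. Theorem 1 needs no convexity and recovers all scores from one covariance matrix. Unlike those results, it is not quantitative.

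**Sums of products.** A mixture of $k+1$ product distributions has the covariance of a $k$-factor model (Bartholomew, 1987). See Wermuth and Marchetti (2014) for the binary Tetrad. Signed product decompositions of noisy-OR and related tables are used for inference in Bayesian networks (Savický and Vomlel, 2007). The moment structure of sums of two products is described by Michałek et al. (2015). These ideas underlie the sufficiency of tallies. What we add is their graphical criterion and the converses in Theorems 3–5.

**Proof techniques.** The fact that fibers of a degenerate gradient map are affine, used in §A.1, is classical (Hartman and Nirenberg, 1959). Applying a differential operator to minors of a Hessian, as in Lemma 1, is the method of constant rank theorems (Caffarelli and Friedman, 1985). Those theorems concern semidefinite Hessians, whereas our constraints concern off-diagonal blocks.
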